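# Buying Readings from End Users Who Hide Their Privacy Noise: A Capacity Theorem for Markets with Independent Demands

Claude

*Autonomous unpublished manuscript*

**Abstract**—A Data Aggregator (DA) wants to learn the nominal demands of the End Users (EUs) of an electricity market. Each EU secretly decides how to bias and randomize what it discloses. It bears a convex cost in the precision of its disclosure, measured by Gaussian differential privacy. We study what arbitrary interactive contracts can achieve when nominal demands are independent and consumption costs are quadratic. We prove that every equilibrium of every contract can be reproduced with one unbiased Gaussian reading per EU. For Gaussian demands, the attainable precisions then lie in a capacity region given by the Gaussian widths of the set of feasible dispatches, however large the payments are. The region is exact for peer-to-peer networks limited only by generation and line capacities. For every other compact feasible set, it is attained up to a margin exponentially small in the signal-to-noise ratios. In the quadratic market without capacity limits, with Gaussian demands, we obtain the efficiency-accuracy frontier over all contracts in closed form. If privacy costs are also linear, no contract removes one fifth of the efficiency loss that privacy causes there.

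**Index Terms**—Statistical Privacy, Peer-to-Peer Markets, Moral Hazard, Mechanism Design, Gaussian Width.

## I. INTRODUCTION

An EU that values its privacy adds noise to its readings, and the market that uses them loses efficiency. A natural remedy is to pay the EU for better readings. This works if the noise level can be verified. We study how far it can go when the noise is hidden.

### A. Problem Statement

Le Cadre, Datar, Guckert and Altman [1] consider a peer-to-peer market in which each EU chooses the bias and variance of a Gaussian reading of its nominal demand. A DA offers quadratic payments to encourage accuracy, and their coefficients are optimized by simulated annealing. The trade-off between privacy and efficiency is evaluated numerically.

We address the question behind that design. *Over all contracts, and against all ways of hiding information, how accurately can the DA learn the nominal demands, and at what loss of efficiency?*

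With independent demands, the payment expected from a given way of answering does not depend on the EU's true demand. The EU therefore values accuracy only through the energy that it receives. The grid limits how much that energy can vary, and we turn this physical limit into a limit on learning.

### B. Main Contributions

Consumption costs are quadratic and privacy costs are convex throughout. Items i)–iii) assume independent demands.

i) We prove a revelation principle for hidden noise (Thm. 1). Every equilibrium of every finite interactive contract is reproduced by one in which each EU draws a single unbiased Gaussian reading and reports truthfully. Gaussian noise, which is assumed in [1], is thus without loss of generality. For priors with bounded densities, we deduce a floor on the noise that does not depend on the payments (Cor. 1).

ii) For Gaussian demands, we prove a capacity theorem (Thm. 2). Each precision requires a specific covariance between the EU's reading and its consumption, and Gaussian widths describe the covariances that the market can supply. The condition is necessary and sufficient when the feasible demands form a zonotope. In general it is sufficient with an exponentially small margin. In a peer-to-peer network, each line is shared between its endpoints according to a quarter-circle law (Cor. 2).

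iii) For Gaussian demands, we bound the value of the DA's problem from both sides (Prop. 1). We solve it in the market of [1] without capacity limits (Thm. 3).

iv) For correlated Gaussian demands, we show that a ceiling on precision persists unless the range of payments grows like the inverse of the correlation (Prop. 2).

### C. Reviewed Literature

Work on purchasing private data mostly assumes verifiable data or prescribed noise [2]–[4]. The impossibility results of [2], [3] arise from unknown privacy costs, whereas our costs are known. In [5], [6], sources choose the variance of an unbiased report. Unverifiable private data are bought in [7], [8] by exploiting correlation between sources.

After our reduction, the problem becomes one of covert information acquisition [9]–[12]. That literature established that the incentive to learn is governed by the allocation rule, and that a designer may distort this rule to induce learning. The closest statement that we know is due to Mensch, Ravid and Thereze [12, Eq. (6)]. For one buyer with posterior-mean-separable costs, they show that inducing a signal requires a minimal spread of product qualities. Our EUs already know their types and choose among all interactive private strategies, and we determine what many coupled EUs can be induced to reveal simultaneously. We use Myerson's payment formula [13]. Our support-function description of feasibility is in the tradition of [14], [15].

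Our privacy notion is Gaussian differential privacy [16] in the metric form of [17]. Lem. 1 is a comparison of the kind introduced by Lehmann [18]; a related result for pure differential privacy appears in [19]. Interaction is known to be unnecessary for parties holding one bit each [20], and interactive mechanisms can be simulated from non-interactive ones on a pair of inputs [21]. Lem. 2 adapts the backward induction of [21] to a continuum of inputs, by preserving posterior means. Prop. 2 uses the idea of undetectable deviations [22].

Sec. II gives the model and Sec. III the reduction. Sec. IV proves the capacity theorem. Sec. V treats the DA's problem, Sec. VI treats correlated demands, and Sec. VII concludes.

### Notations

The standard normal density and distribution function are $\varphi$ and $\Phi$. The variables $Z,Z_1,\dots,Z_N$ are independent standard normals, and $u^+=\max\{u,0\}$. For integrable variables with equal means, the convex order $X\le_{\rm cx}Y$ means that $\mathbb E(X-k)^+\le\mathbb E(Y-k)^+$ for all $k$. It implies $\mathbb EU(X)\le \mathbb EU(Y)$ for convex $U$. All maps and kernels are Borel. We drop the index $n$ when one EU is considered.

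## II. A MARKET WITH HIDDEN NOISE

### A. Description of the Agents

*1) The End Users:* EU $n\in\{1,\dots,N\}$ privately knows its nominal demand $\theta_n$. A dispatch $x$ gives it the consumption $D_n=D_n(x)$ and the cost

$$j_n(x,\theta_n)=g_n(x)+\tilde a_n(D_n-\theta_n)^2,\qquad \tilde a_n>0. \tag{1}$$

The functions $D_n$ and $g_n$ are continuous. The latter collects generation and trading costs.

**Assumption 1:** The $\theta_n$ are independent, with known laws, means $\bar\theta_n$ and variances $\sigma_n^2\in(0,\infty)$.

*2) The Market Operator:* It requires $x\in\mathcal X$, where $\mathcal X$ is a nonempty compact subset of a Euclidean space. Convexity is not needed. We write $\Delta_n=\max_{\mathcal X}D_n-\min_{\mathcal X}D_n$, and $SC=\mathbb E\sum_nj_n(x,\theta_n)$ for the expected social cost.

*3) The Data Aggregator:* It commits to a contract.

**Definition 1 (Contract):** A contract has finitely many rounds. In each round, the DA sends every EU a private query, chosen as a randomized function of all that it has seen, and receives an answer. Queries and answers are real numbers. The DA finally draws a dispatch $x\in\mathcal X$ and payments $p_n$. Payments are bounded above by a constant of the DA's choice.

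This covers sealed bids, broadcasts, iterative algorithms, and decisions delegated to the EUs and then metered.

### B. Balancing Cost and Privacy

A *strategy* maps $\theta_n\in\mathbb R$, a private random seed and the queries received so far to the next answer. It is chosen before $\theta_n$ is observed, and the DA does not see it. An *interrogator* is any randomized rule for choosing queries from the conversation so far. Given both, let $P_\theta$ be the law of the conversation when the demand is $\theta$.

**Definition 2 (Precision):** A strategy is $\tau$-private if, for every interrogator, every event $A$ and all $\theta,\theta'$,

$$P_{\theta'}(A)\le\Phi\big(\Phi^{-1}(P_\theta(A))+\sqrt\tau\,|\theta'-\theta|\big). \tag{2}$$

Its precision is the least such $\tau\ge0$. The EUs may use any strategy of finite precision.

Thus no test separates two demands better than it could from the *Gaussian reading* $y=\theta+\varepsilon$, where $\varepsilon\sim\mathcal N(0,1/\tau)$. The right side of (2) is concave in $P_\theta(A)$, so (2) extends to randomized tests and survives post-processing. We set

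$$m_\tau=\mathbb E[\theta\mid y],\qquad e(\tau)=\mathbb E(\theta-m_\tau)^2,\qquad m_0=\bar\theta .$$

For $\tau>0$, $m_\tau$ is a strictly increasing function of $y$. It therefore has no atoms, and reporting it has precision $\tau$.

An EU whose strategy has precision $\tau_n$ incurs the total cost

$$J_n=\mathbb E[j_n(x,\theta_n)-p_n]+c_n(\tau_n).$$

**Assumption 2:** Each $c_n$ is convex, strictly increasing and continuously differentiable on $[0,\infty)$.

**Definition 3 (Attainability):** An equilibrium is a strategy profile with finite costs $J_n$ from which no EU gains by deviating. A vector $\boldsymbol\tau$ is attainable if it is the vector of precisions in some equilibrium of some contract.

*Remark 2.1:* In [1], the information cost is $c_n^I(\hat\theta_n-\theta_n)^2/(2V_n)$, where $V_n$ is the noise variance and the squared bias is at most an adjacency level $\alpha_n$. Evaluating it at that level gives the linear cost $c_n(\tau)=c_n^I\alpha_n\tau/2$, which also charges unbiased readings for what they reveal. We depart from [1] in three further ways: demands have a prior, metered decisions count as disclosures, and the DA cannot enforce a bound on the variance.

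Asm. 2 holds throughout, and Asm. 1 holds until Sec. VI.

## III. EQUILIBRIUM ANALYSIS

### A. Reduction to One Gaussian Reading

**Lemma 1:** Fix a $\tau$-private strategy and an interrogator. Let $M$ be the mean of $\theta$ given the conversation. Then $M\le_{\rm cx}m_\tau$.

*Proof:* Fix $k$ and let $A=\{M>k\}$, so that $\mathbb E(M-k)^+=\mathbb E[(\theta-k)P_\theta(A)]$. If $\tau=0$ or $P_k(A)\in\{0,1\}$, then (2) makes $P_\theta(A)$ constant. The expectation is then at most $(\bar\theta-k)^+\le\mathbb E(m_\tau-k)^+$.

Otherwise, choose $t$ with $\Phi(\sqrt\tau(k-t))=P_k(A)$. By (2), $P_\theta(A)\le\Phi(\sqrt\tau(\theta-t))$ for $\theta\ge k$, and the reverse inequality holds for $\theta\le k$. Hence

$$\mathbb E[(\theta-k)P_\theta(A)]\le\mathbb E[(\theta-k)\mathbf 1_{y>t}]\le\mathbb E(m_\tau-k)^+. \qquad\blacksquare$$

Lem. 1 compares final beliefs only. To replace a strategy inside a contract, we must produce each answer before the later queries are known. The next lemma, proved in the Appendix, does so.

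**Lemma 2:** Fix a $\tau$-private strategy and an interrogator $I^*$. There is another strategy, called the simulator, with the following properties when its input is $m_\tau$.

a) Against every interrogator, the conversation has the same unconditional law as under the original strategy with input $\theta$.

b) Against $I^*$, the mean of $\theta$ given the conversation is the same function of the conversation as under the original strategy.

A *direct contract* asks every EU for one number, simultaneously. EU $n$ is *truthful at precision* $\tau_n$ if it draws a Gaussian reading of that precision and reports $m_{\tau_n}$.

**Theorem 1:** Consider an equilibrium of any contract, with precisions $\boldsymbol\tau$. There is a direct contract in which truthfulness at $\boldsymbol\tau$ is an equilibrium, with the same law of dispatch and payments and the same $\mathbb Ej_n$ and $J_n$ for all $n$. The DA's least mean squared error on $\theta_n$ equals $e_n(\tau_n)$ in the direct contract, and is at least $e_n(\tau_n)$ in the original one.

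*Proof:* By independence, the DA and the other EUs together form an interrogator $I_n^*$ for EU $n$. Given $n$'s conversation $h_n$, their variables, including $x$ and the payments, are independent of $\theta_n$ and of $n$'s seed. Their conditional law does not depend on $n$'s strategy.

In the direct contract, the DA feeds each report to the simulator that Lem. 2 associates with $I_n^*$, and runs the original contract internally. Apply a) to the EUs other than $n$, one at a time. Replacing them by truthfully fed simulators leaves the joint law of $\theta_n$, $x$ and the payments unchanged, whatever strategy $n$ uses.

Now replace EU $n$ as well. By a), the law of dispatch and payments is preserved. By b), so is

$$\mathbb E[\theta_nD_n]=\mathbb E\big[\mathbb E[\theta_n\mid h_n]\,\mathbb E[D_n\mid h_n]\big].$$

By (1), $\mathbb Ej_n$ and $J_n$ are preserved.

A deviation of precision $\tau'$ in the direct contract, followed by the simulator, is a $\tau'$-private strategy of the original contract. It therefore cannot be profitable. Finally, the DA's original error is $\sigma_n^2-\operatorname{Var}\mathbb E[\theta_n\mid h_n]$, which is at least $e_n(\tau_n)$ by Lem. 1. ∎

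### B. Incentives in Direct Contracts

Fix a dispatch rule and let the other EUs be truthful. The *interim demand* $S(m)$ is the expected consumption of an EU that reports $m$. Precision zero is induced by ignoring the report, so we consider positive precisions.

**Lemma 3:** There are payments that make truthfulness at $\tau>0$ a best response if and only if $S(m_\tau)=\bar S(m_\tau)$ almost surely for a nondecreasing $\bar S:\mathbb R\to[\min D,\max D]$ such that

$$\tau\in\operatorname*{argmax}_{\tau'\ge0}\Big\{2\tilde a\,\mathbb E\int_{\bar\theta}^{m_{\tau'}}\bar S(u)\,du-c(\tau')\Big\}. \tag{3}$$

*Proof:* Given payments, let $B(m)$ be the expectation of $g+\tilde aD^2-p$ after the report $m$. Up to a constant, the EU maximizes $\mathbb E[2\tilde a\theta S-B]$ minus its privacy cost. Define the convex Lipschitz function

$$U(m)=\sup_{m'}\{2\tilde a\,mS(m')-B(m')\}.$$

By Lem. 1, a strategy of precision $\tau'$ obtains at most $\mathbb EU(M)\le\mathbb EU(m_{\tau'})$. A Gaussian reading followed by a nearly optimal report approaches this value. Hence truthfulness at $\tau$ is optimal exactly when two conditions hold: the truthful report almost surely attains the supremum, and $\tau$ maximizes $\mathbb EU(m_{\tau'})-c(\tau')$.

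The first condition gives $2\tilde aS(m_\tau)\in\partial U(m_\tau)$. Since $m_\tau$ has no atoms, necessity follows with $2\tilde a\bar S$ equal to the right derivative of $U$.

For sufficiency, treat every report where $S\ne\bar S$ as one fixed report where they agree. On the remaining reports, pay

$$p(m)=\mathbb E[g+\tilde aD^2\mid m]-2\tilde a\Big(m\bar S(m)-\int_{\bar\theta}^m\bar S(u)\,du\Big)+\text{const}. \tag{4}$$

This is integrable and bounded above. By monotonicity, truthful reports attain the supremum, and $U(m)\le2\tilde a\int_{\bar\theta}^m\bar S+\text{const}$ with equality at those reports. Condition (3) finishes the proof. ∎

**Corollary 1 (Noise floor):** If $\theta_n$ has a density bounded by $\bar f_n$, then every equilibrium of every contract satisfies

$$\tau_n^2\,c_n'(\tau_n)\le\tilde a_n\Delta_n\bar f_n .$$

The proof is in the Appendix. For the cost of Remark 2.1, the noise variance $1/\tau_n$ is thus at least $(c_n^I\alpha_n/(2\tilde a_n\Delta_n\bar f_n))^{1/2}$.

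## IV. THE CAPACITY REGION

**Assumption 3:** The $\theta_n$ are Gaussian.

This assumption holds from now on. Then $m_\tau=\bar\theta+\sigma rZ$ and $e(\tau)=\sigma^2(1-r^2)$, where

$$r=r(\tau)=\Big(\frac{\sigma^2\tau}{1+\sigma^2\tau}\Big)^{1/2}.$$

We write interim demands as functions of the standardized report $z=(m-\bar\theta)/(\sigma r)$. We call $\mathbb E[D_nZ_n]$, the covariance between consumption and the truthful standardized report, the *swing* of EU $n$.

### A. The Swing That a Precision Requires

Define

$$d_n(\tau)=\frac{c_n'(\tau)\sqrt\tau\,(1+\sigma_n^2\tau)^{3/2}}{\tilde a_n\sigma_n^2}, \tag{5}$$

which increases from $0$ to $\infty$. The objective in (3) need not be concave, so its first-order condition has to be supplemented. The next lemma is proved in the Appendix.

**Lemma 4:** Let $\tau>0$, and let $S$ be a bounded nondecreasing interim demand. If (3) holds, then $\mathbb E[S(Z)Z]=d(\tau)$. Conversely, this equality implies (3) in each of the following cases.

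a) $\mathbb E[S(sZ)Z]$ is at least $s\,d(\tau)$ for $0<s\le1$, and at most $s\,d(\tau)$ for $s\ge1$.

b) $S$ is constant on $(-\infty,-k_0)$ and on $(k_0,\infty)$, where $k_0=\sqrt{(2\sigma^2\tau-1)^+}$.

### B. The Swings That a Market Can Supply

For $\mathbf b\in\mathbb R_+^N$, define the weighted Gaussian width and the *capacity region*

$$W(\mathbf b)=\mathbb E\max_{x\in\mathcal X}\sum_nb_nZ_nD_n(x),\qquad \mathcal R=\{\mathbf d\ge0:\ \langle \mathbf b,\mathbf d\rangle\le W(\mathbf b)\ \ \forall\,\mathbf b\ge0\}.$$

Let $H(x)=\sum_n\mathbb E_{\theta_n}j_n(x,\theta_n)$ be the expected cost of a fixed dispatch, and set

$$K(\mathbf d)=\sup_{\mathbf b\ge0}\Big\{\langle\mathbf b,\mathbf d\rangle-\mathbb E\max_{x\in\mathcal X}\Big[\sum_nb_nZ_nD_n(x)-H(x)\Big]\Big\}. \tag{6}$$

**Lemma 5:** For $\mathbf d\ge0$, $K(\mathbf d)$ is the minimum of $\mathbb EH(x)$ over all random $x\in\mathcal X$, coupled with $(Z_n)_n$, that satisfy $\mathbb E[D_nZ_n]\ge d_n$ for all $n$. It is finite exactly when $\mathbf d\in\mathcal R$.

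*Proof:* The joint laws with the prescribed Gaussian marginal form a convex, weakly compact set. The functionals $\mathbb EH$ and $\mathbb E[D_nZ_n]$ are affine on it, and continuous by uniform integrability. The minimax theorem, applied to the Lagrangian, gives the first claim. The second follows because $H$ is bounded and $W$ is positively homogeneous. ∎

### C. Main Result

Let $\mathbf d(\boldsymbol\tau)=(d_n(\tau_n))_n$ and $\Lambda(\boldsymbol\tau)=2\sum_n\tilde a_n\sigma_nr_n(\tau_n)d_n(\tau_n)$. Define $\hat{\mathbf d}(\boldsymbol\tau)$ by

$$\hat d_n=d_n(\tau_n)+\Delta_n\exp(-\sigma_n^2\tau_n)\ \text{ if }\tau_n>0,\qquad \hat d_n=0\ \text{ if }\tau_n=0.$$

A *zonotope* is a set of the form $\{\mathbf D^0+\sum_{l=1}^Lu_l\mathbf v_l: |u_l|\le1\}$.

**Theorem 2 (Capacity):** Let Asms. 1–3 hold.

i) Every equilibrium of every contract satisfies $\mathbf d(\boldsymbol\tau)\in\mathcal R$ and $SC\ge K(\mathbf d(\boldsymbol\tau))-\Lambda(\boldsymbol\tau)$.

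ii) If $\hat{\mathbf d}(\boldsymbol\tau)\in\mathcal R$, then a direct contract attains $\boldsymbol\tau$ with $SC=K(\hat{\mathbf d}(\boldsymbol\tau))-\Lambda(\boldsymbol\tau)$.

iii) If $\{(D_n(x))_n:x\in\mathcal X\}$ is a zonotope, then $\boldsymbol\tau$ is attainable if and only if $\mathbf d(\boldsymbol\tau)\in\mathcal R$.

*Proof:* i) Pass to the direct contract of Thm. 1. The standardized reports $Z_n$ are independent standard normals; when $\tau_n=0$, we take $Z_n$ independent of everything else. By Lems. 3 and 4, $\mathbb E[D_nZ_n]=d_n(\tau_n)$. The dispatch depends on $\theta_n$ only through the report, so $\mathbb E[(\theta_n-\bar\theta_n)D_n]=\sigma_nr_nd_n$. Expanding (1) gives

$$SC=\mathbb EH(x)-\Lambda(\boldsymbol\tau). \tag{7}$$

Both claims now follow from Lem. 5.

ii) Take a minimizer in Lem. 5 for $\hat{\mathbf d}$, and use the conditional law of $x$ given $(Z_n)_n$ as a dispatch rule. If $\tau_n=0$, the DA ignores the report and draws $Z_n$ itself.

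For every other EU we modify the rule three times. Each modification passes the report through an independent randomization before the current rule is applied. The randomization preserves $\mathcal N(0,1)$, so it changes neither the law of $x$ nor the other EUs' interim demands.

*Sorting.* Let $Q$ be a nondecreasing function such that $Q(Z)$ and $S(Z)$ have the same law. Replace the report $z$ by a draw of $Z$ conditioned on $S(Z)=Q(z)$. The interim demand becomes $Q$ almost everywhere. By the rearrangement inequality, the swing remains at least $\hat d_n$.

*Pooling the tails.* Replace any report above $k_0$ by a draw of $Z$ conditioned on $Z>k_0$, and proceed symmetrically below $-k_0$. The new interim demand $\tilde Q$ is nondecreasing and constant on both tails, and $d\tilde Q\ge dQ$ on $[-k_0,k_0]$. Since $\mathbb E[Q(Z)Z]=\int\varphi\,dQ$, the swing falls by at most $\Delta_n\varphi(k_0)\le\Delta_n\exp(-\sigma_n^2\tau_n)$. It remains at least $d_n(\tau_n)$.

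*Diluting.* With a suitable probability, replace the report by an independent standard normal. This lowers the swing to exactly $d_n(\tau_n)$.

By Lem. 4 b) and Lem. 3, the payments (4) make truthfulness at $\boldsymbol\tau$ an equilibrium. Since $\mathbb EH(x)=K(\hat{\mathbf d})$, the cost follows from (7).

iii) Necessity is i). For a zonotope,

$$W(\mathbf b)=\sum_l\mathbb E\Big|\sum_nb_nv_{ln}Z_n\Big|=\sqrt{\tfrac2\pi}\sum_l\Big(\sum_nb_n^2v_{ln}^2\Big)^{1/2}.$$

This is the support function of a sum of ellipsoids, and it is even in each $b_n$. Hence $\mathbf d\ge0$ belongs to $\mathcal R$ exactly when

$$d_n=\sqrt{\tfrac2\pi}\sum_l|v_{ln}|\beta_{ln}\quad\forall n,\qquad\text{for some }\boldsymbol\beta_l\text{ with }\|\boldsymbol\beta_l\|\le1. \tag{8}$$

By taking absolute values and scaling down the coefficients of each EU, we may assume that $\beta_{ln}\ge0$, with $\beta_{ln}=0$ whenever $v_{ln}=0$ or $d_n=0$.

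The DA draws independent standard normals $\zeta_l$ and selects a dispatch with demands $\mathbf D^0+\sum_lu_l\mathbf v_l$, where

$$u_l=\operatorname{sign}\Big(\sum_n\operatorname{sign}(v_{ln})\beta_{ln}z_n+\sqrt{1-\|\boldsymbol\beta_l\|^2}\,\zeta_l\Big).$$

Each $S_n$ is nondecreasing. For a centered $Y$ jointly normal with $Z$, we have $\mathbb E[Z\operatorname{sign}Y]=\sqrt{2/\pi}\operatorname{corr}(Y,Z)$. Therefore

$$\mathbb E[S_n(sZ)Z]=\sqrt{\tfrac2\pi}\sum_l\frac{|v_{ln}|\beta_{ln}\,s}{\sqrt{1-\beta_{ln}^2+\beta_{ln}^2s^2}} .$$

This equals $d_n$ at $s=1$, and its ratio to $s$ is nonincreasing. Lem. 4 a) and Lem. 3 apply. ∎

### D. Peer-to-Peer Networks

Place the EUs on a graph, with neighborhoods $\Gamma_n$. As in [1], consumption is the sum of controllable generation, uncontrollable generation and trades:

$$D_n=G_n^c+G_n^{nc}+\sum_{m\in\Gamma_n}q_{mn},\qquad q_{mn}=-q_{nm}.$$

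**Corollary 2:** Suppose that the only other constraints are $\underline G_n^c\le G_n^c\le\overline G_n^c$ and $|q_{mn}|\le\kappa_{mn}$, with $\kappa_{mn}=\kappa_{nm}$. Then $\boldsymbol\tau$ is attainable if and only if there are $\beta_{nm}\ge0$, with $\beta_{nm}^2+\beta_{mn}^2\le1$ on every line, such that

$$\sqrt{\tfrac\pi2}\;d_n(\tau_n)\le\frac{\overline G_n^c-\underline G_n^c}2+\sum_{m\in\Gamma_n}\kappa_{nm}\beta_{nm}\qquad\forall n .$$

The condition remains necessary under additional constraints, such as demand bounds.

*Proof:* The demands form a zonotope with one segment per generator and one per line, so (8) applies. Additional constraints can only decrease $W$. ∎

For example, take identical EUs without controllable generation on a $k$-regular network with capacities $\kappa$. A common precision $\tau$ is attainable exactly when $d(\tau)\le k\kappa/\sqrt\pi$.

## V. THE DATA AGGREGATOR PROBLEM

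### A. General Markets

The DA minimizes its expected payments plus $\sum_n\lambda_n\,\mathrm{err}_n$, where $\lambda_n\ge0$ and $\mathrm{err}_n$ is its mean squared error on $\theta_n$. It chooses a contract and an equilibrium, subject to the ex-ante participation constraints $J_n\le J_n^0$. Unlike [1], we put no sign constraint on expected payments. Define

$$L(\boldsymbol\tau,\mathbf d)=K(\mathbf d)-\Lambda(\boldsymbol\tau)+\sum_n\big[c_n(\tau_n)+\lambda_ne_n(\tau_n)-J_n^0\big].$$

**Proposition 1:** The DA's optimal value lies between $\inf_{\boldsymbol\tau}L(\boldsymbol\tau,\mathbf d(\boldsymbol\tau))$ and $\inf_{\boldsymbol\tau}L(\boldsymbol\tau,\hat{\mathbf d}(\boldsymbol\tau))$.

*Proof:* Participation gives $\sum_n\mathbb Ep_n\ge SC+\sum_n(c_n(\tau_n)-J_n^0)$, and the constants in (4) can make this an equality. Apply Thm. 1 and parts i) and ii) of Thm. 2. ∎

### B. The Quadratic Market

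Consider the market of [1] on a connected graph. Generation costs are quadratic, with second derivatives $a_n>0$, and the uniform trading costs sum to zero. We remove the capacity limits: a contract may use any compact set of dispatches that balance supply and demand.

Let $x^*(\boldsymbol\theta)$ be the efficient dispatch, which is the variational equilibrium of [1]. Equating marginal costs shows that it is affine in $\boldsymbol\theta$, with

$$\frac{\partial D_n^*}{\partial\theta_n}=\frac{w_n}{\tilde a_n},\qquad w_n=\tilde a_n-\frac1{2\sum_m\big(\frac1{2\tilde a_m}+\frac1{a_m}\big)}>0 .$$

The *efficiency loss* is $SC-\mathbb E\sum_nj_n(x^*(\boldsymbol\theta),\theta_n)$. It does not include privacy costs.

**Theorem 3:** Let Asms. 1–3 hold. In this market every $\boldsymbol\tau$ is attainable. With $e_n=e_n(\tau_n)$, the infimum of the efficiency loss over all equilibria of all contracts with precisions $\boldsymbol\tau$ is

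$$\sum_nw_n\Big[e_n+(\sigma_n^2-e_n)(A_n-1)^2\Big],\qquad A_n=\frac{c_n'(\tau_n)}{w_ne_n^2}. \tag{9}$$

It is approached by clearing the market at the amplified demands $\bar\theta_n+A_n(m_{\tau_n}-\bar\theta_n)$, suitably truncated.

*Proof:* Over all balanced dispatches, the maximum in (6) is attained at $x^*\big((\bar\theta_n+b_nZ_n/(2\tilde a_n))_n\big)$. Its value is a quadratic function of $(b_nZ_n)_n$ whose gradient is the vector of demands. Its expectation is therefore $-\min H+\sum_nw_nb_n^2/(4\tilde a_n^2)$. Maximizing over $\mathbf b$ gives, for every compact set of balanced dispatches,

$$K(\mathbf d)\ge\min H+\sum_n\tilde a_n^2d_n^2/w_n. \tag{10}$$

The same computation with $b_n=2\tilde a_n\sigma_n$ shows that the full-information cost is $\min H-\sum_nw_n\sigma_n^2$. By (5), $\tilde a_nd_n=w_nA_n\sigma_nr_n$. Thm. 2 i) now bounds the loss from below by $\sum_nw_n\sigma_n^2[1+r_n^2(A_n^2-2A_n)]$, which is (9).

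For the converse, let $[z]_k$ be $z$ clipped to $[-k,k]$, and let $\pi_k=\mathbb P(|Z|\le k)$. Dispatch $x^*$ at the demands $\bar\theta_n+A_n\sigma_nr_n[z_n]_k/\pi_k$. Then $S_n(z)=\text{const}+d_n[z]_k/\pi_k$, and Gaussian integration by parts gives $\mathbb E[S_n(sZ)Z]=s\,d_n\pi_{k/s}/\pi_k$. By Lem. 4 a) and Lem. 3, this rule attains $\boldsymbol\tau$. As $k\to\infty$, $\mathbb EH(x)$ tends to the right side of (10), and (7) concludes. ∎

If noise could be verified, the second term in (9) would vanish, and the DA could pay to make the loss arbitrarily small. To compare, let $c_n(\tau)=\gamma_n\tau$. Clearing the market efficiently at the reports themselves induces the errors $\bar e_n=\min\{\sigma_n^2,\sqrt{\gamma_n/w_n}\}$ and the loss $\sum_nw_n\bar e_n$.

**Corollary 3:** In this market, with linear privacy costs, every equilibrium of every contract has an efficiency loss greater than $\frac45\sum_nw_n\bar e_n$. Moreover, the DA's problem separates into the scalar problems

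$$\min_{0<e\le\sigma_n^2}\ (\lambda_n+w_n)e+\frac{\gamma_n}e+w_n(\sigma_n^2-e)\Big(\frac{\gamma_n}{w_ne^2}-1\Big)^2. \tag{11}$$

*Proof:* If $e\ge\bar e$, the bracket in (9) is at least $\bar e$. If $e=(1-\delta)\bar e$ with $0<\delta<1$, then $A\ge(1-\delta)^{-2}\ge1+2\delta$ and $\sigma^2-e\ge\delta\bar e$. The bracket is then at least

$$\bar e\,(1-\delta+4\delta^3)\ge\bar e\Big(1-\frac1{3\sqrt3}\Big)>\frac45\,\bar e .$$

Formula (11) follows from (9), binding participation constraints, and $\tau=1/e-1/\sigma^2$. ∎

As $\lambda_n\to\infty$, the minimizer of (11) is asymptotic to $(4\sigma_n^2\gamma_n^2/(w_n\lambda_n))^{1/5}$. With verifiable noise it would be asymptotic to $(\gamma_n/\lambda_n)^{1/2}$.

The factor $A_n$ also has a performative interpretation [1], [23]. A DA that treats the law of the readings as fixed sees amplification as pure waste, and chooses $A_n=1$ for every $\lambda_n$. Problem (11) is that of a DA that anticipates the EUs' response.

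## VI. CORRELATED DEMANDS

With correlation, an EU's answers can be checked against those of its peers [7], [8], and Thm. 2 no longer applies. The next result, proved in the Appendix, limits what such checks can add.

**Proposition 2:** Let $\boldsymbol\theta$ be jointly Gaussian, and let $\rho_n\in[0,1)$ be the multiple correlation coefficient of $\theta_n$ with the other demands. Consider a contract under which $g_n+\tilde a_n(D_n-\bar\theta_n)^2-p_n$ always lies in an interval of length $\Omega_n$. Every equilibrium satisfies

$$r_n(\tau_n)\,d_n(\tau_n)\le\frac{\Delta_n}{\sqrt{2\pi}}+\frac{\rho_n}{1-\rho_n^2}\Big(2\Delta_n+\frac{\Omega_n}{2\tilde a_n\sigma_n}\Big).$$

The first term is the bound that $\mathcal R$ places on one EU. As $\rho_n\to0$, making the left side exceed it by a fixed amount requires payments with a range of order at least $1/\rho_n$.

## VII. CONCLUSION

When demands are independent and noise is hidden, the accuracy that contracts can obtain is limited by the physical flexibility of the market. Every equilibrium reduces to one Gaussian reading per EU. For Gaussian demands, Gaussian widths describe the attainable precisions, exactly for zonotopes and up to an exponentially small margin otherwise.

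We have not determined the exact region for general feasible sets at low precision, or for correlated demands. Our contracts use known priors and privacy costs, and they may admit equilibria other than the one constructed. The converse bounds hold for all equilibria.

## APPENDIX

### A. Proofs

**Proof of Lemma 2:** Write $h$ for a conversation after a whole number of rounds, $hq$ for its extension by a query, and $hqa$ for a further extension by an answer. There are $T$ rounds.

Successive disintegration of the joint law of $\theta$ and the seed gives a kernel $\nu(da\mid hq)$ for the next answer and a finite posterior mean $M$ at every node. Neither depends on the interrogator, and

$$M(h)=M(hq)=\int M(hqa)\,\nu(da\mid hq).$$

*Step 1: an envelope of future beliefs.* For complete conversations, set $C_h(k)=(M(h)-k)^+$. Going backwards, set

$$C_{hq}(k)=\int C_{hqa}(k)\,\nu(da\mid hq),\qquad C_h(k)=\operatorname*{ess\,sup}_{q\sim I^*(\cdot\mid h)}C_{hq}(k).$$

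These functions are jointly Borel, because an essential supremum is a limit of $L^p$ norms. By induction, at every node $C$ is convex and nonincreasing, $C(k)+k$ is nondecreasing, and $C(k)\ge(M-k)^+$.

Call a node *regular* if $C(k)-(M-k)^+\to0$ as $|k|\to\infty$. At such a node, $C(k)=\int(\xi-k)^+\mu(d\xi)$ for a unique probability measure $\mu$ with mean $M$. Its tail $\mu((k,\infty))$ is minus the right derivative of $C$, so $\mu$ depends measurably on the node.

*Step 2: the root.* We claim that $C_\emptyset(k)\le\mathbb E(m_\tau-k)^+$. Fix $k$, and let $C^R$ be given by the same recursion with terminal values truncated at $R$. By monotone convergence, $C^R\uparrow C$ as $R\to\infty$.

For $\epsilon>0$, consider the interrogator that draws $q$ from $I^*(\cdot\mid h)$ conditioned on $C_{hq}^R(k)>C_h^R(k)-\epsilon$. This event has positive probability. Against this interrogator, $\mathbb E(M-k)^+\ge C_\emptyset^R(k)-T\epsilon$, and Lem. 1 proves the claim. Thus the root is regular and $\mu_\emptyset\le_{\rm cx}\operatorname{law}(m_\tau)$.

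*Step 3: propagation.* Let $h$ be regular. Call $q$ *admissible* if $C_{hq}\le C_h$ at all rational points, and hence everywhere. Under $I^*(\cdot\mid h)$, almost every query is admissible. For such a query, $hq$ is regular and $\mu_{hq}\le_{\rm cx}\mu_h$.

Now let $hq$ be regular. Apply dominated convergence to $C_{hqa}(k)$ as $k\to\infty$, and to $C_{hqa}(k)-M(hqa)+k$ as $k\to-\infty$. Both are nonnegative and decrease in these limits. It follows that $\nu$-almost every $hqa$ is regular, and

$$\mu_{hq}=\int\mu_{hqa}\,\nu(da\mid hq). \tag{12}$$

*Step 4: the simulator.* We use the measurable form of Strassen's theorem [24, Thm. 1.3]. If two probability kernels on $\mathbb R$ have finite first moments and satisfy $\mu'\le_{\rm cx}\mu$ at every parameter, then there is a kernel of couplings $(\xi',\xi)$ of $\mu'$ and $\mu$ with $\mathbb E[\xi\mid\xi']=\xi'$. To *reduce* $\xi$ from $\mu$ to $\mu'$ means to draw $\xi'$ from its conditional law given $\xi$ in this coupling.

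The simulator first reduces its input $m_\tau$ to a number $\xi_0$ of law $\mu_\emptyset$. In round $t$, on an admissible query $q$ at $h$, it reduces $\xi_{t-1}$ from $\mu_h$ to $\mu_{hq}$ and calls the result $\xi_t$. It then draws its answer $a$ from the conditional law given $\xi_t$ under $\nu(da\mid hq)\,\mu_{hqa}(d\xi_t)$. After an inadmissible query or an irregular node, it draws all further answers from $\nu$.

Until that happens, the current number has law $\mu_h$ given the conversation $h$. This follows by induction from (12), since the next query is independent of the current number given $h$. Every answer therefore has conditional law $\nu$, which proves a).

Against $I^*$, the exceptional case has probability zero. Let $h_t$ be the conversation after round $t$. The sequence $\theta,\ m_\tau,\ \xi_0,\ (h_1,\xi_1),\dots,(h_T,\xi_T)$ is a Markov chain, with

$$\mathbb E[\theta\mid m_\tau]=m_\tau,\qquad \mathbb E[m_\tau\mid\xi_0]=\xi_0,\qquad \mathbb E[\xi_{t-1}\mid h_t,\xi_t]=\xi_t .$$

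The last identity holds because the answer is drawn from $h_{t-1}$, the query and $\xi_t$ alone. Hence $\mathbb E[\theta\mid h_T,\xi_T]=\xi_T$. Finally $\xi_T=M(h_T)$, since $\mu_{h_T}$ is a point mass. This proves b). ∎

**Proof of Corollary 1:** Let $\varphi_v$ be the $\mathcal N(0,v)$ density, and let

$$C(k,v)=\mathbb E(m_{1/v}-k)^+=\int\big(\mathbb E[(\theta-k)\varphi_v(y-\theta)]\big)^+dy,$$

which is continuous in $v>0$. We show that its lower right derivative in $v$ is at least $-\bar f/2$. If the posterior mean never equals $k$, then $C(k,v)=(\bar\theta-k)^+$ is already minimal, and there is nothing to prove.

Otherwise, let $t$ be the reading with posterior mean $k$, and put $G(u)=\mathbb E[(\theta-k)\mathbf 1_{y>u}]$. This function is smooth, with bounded derivatives. We have $C(k,v)=G(t)$ and

$$C(k,v+\delta)\ge\mathbb EG(t+\sqrt\delta Z)=G(t)+\tfrac\delta2G''(t)+o(\delta).$$

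Since $\mathbb E[(\theta-k)\varphi_v(t-\theta)]=0$,

$$-G''(t)=\frac{\mathbb E[(\theta-k)^2\varphi_v(t-\theta)]}v\le\frac{\mathbb E[(\theta-t)^2\varphi_v(t-\theta)]}v\le\bar f .$$

Consequently $C(k,v)-C(k,v')\le\bar f(v'-v)/2$ for $v'>v$. For an equilibrium precision $\tau=1/v>0$, Thm. 1 and (3) give

$$c(1/v)-c(1/v')\le2\tilde a\int[C(k,v)-C(k,v')]\,d\bar S(k)\le\tilde a\Delta\bar f\,(v'-v).$$

Divide by $v'-v$ and let $v'\downarrow v$. ∎

**Proof of Lemma 4:** Parametrize a deviation by $t=r(\tau')\in[0,1)$, so that $\tau'=t^2/(\sigma^2(1-t^2))$, and keep $r=r(\tau)$. The derivative in $t$ of the first term of (3) is $2\tilde a\sigma\,\mathbb E[S(tZ/r)Z]$. By (5),

$$c'(\tau)\frac{d\tau'}{dt}=2\tilde a\sigma\,d(\tau)\,\ell(t),\qquad \ell(t)=\frac tr\Big(\frac{1-r^2}{1-t^2}\Big)^2 .$$

The first-order condition at $t=r$ is therefore $\mathbb E[S(Z)Z]=d(\tau)$.

Conversely, assume this equality. Since $c$ lies above its tangent at $\tau$, the gain from moving to $t$ is at most

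$$2\tilde a\sigma\int_r^t\big(\mathbb E[S(uZ/r)Z]-d(\tau)\ell(u)\big)\,du. \tag{13}$$

a) We have $\ell(u)\le u/r$ for $u\le r$, and $\ell(u)\ge u/r$ for $u\ge r$. The integrand is thus nonnegative below $r$ and nonpositive above $r$, so (13) is nonpositive.

b) We have $\mathbb E[S(uZ/r)Z]=\int\varphi(rk/u)\,dS(k)$ and $d(\tau)=\int\varphi\,dS$. It suffices to show, for $|k|\le k_0$ and $t\in[0,1)$, that

$$F(t)=\int_r^t\big(f(u)-\ell(u)\big)\,du\le0,\qquad\text{where } f(u)=\frac{\varphi(rk/u)}{\varphi(k)} .$$

By symmetry, take $k\ge0$. Put $\eta=\sigma^2\tau=r^2/(1-r^2)$. Then $f(r)=\ell(r)$, and

$$u\,\frac d{du}\log\frac{f(u)}{\ell(u)}=\frac{k^2r^2}{u^2}-1-\frac{4u^2}{1-u^2}.$$

The right side decreases in $u$ and equals $k^2-1-4\eta<0$ at $u=r$. Hence $f-\ell$ is negative on $(r,1)$. For some $u_0\in[0,r)$, it is negative on $(0,u_0)$ and positive on $(u_0,r)$. The maximum of $F$ is therefore $F(r)=0$ or $F(0)$.

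Direct integration gives

$$F(0)=\frac r{2(1+\eta)}-\frac{r\,\mathbb E(Z-k)^+}{\varphi(k)} .$$

This is negative for $k=0$. For $k>0$, we have $k^2+3\le2(1+\eta)$, and we use

$$0\le\mathbb E\big[((Z-k)^+)^3\big]=(k^2+2)\varphi(k)-k(k^2+3)\Phi(-k).$$

It yields $\mathbb E(Z-k)^+=\varphi(k)-k\Phi(-k)\ge\varphi(k)/(k^2+3)$. Hence $F(0)\le0$. ∎

**Proof of Proposition 2:** Assume $\tau>0$, and put $\eta=\sigma^2\tau$ and $u=(\theta_n-\bar\theta)/\sigma$. Write $\mathbb E[u\mid\boldsymbol\theta_{-n}]=\rho Y$ with $Y$ standard normal; if $\rho=0$, all terms in $Y$ below vanish. For $0<s<1$, let the EU deviate by running its equilibrium strategy on $u'=su+\sqrt{1-s^2}\,Z$, with $Z$ a fresh standard normal.

*Privacy cost.* Fix an interrogator and an event whose probability $\psi(u')$ lies strictly between $0$ and $1$. By (2), for each $t$ the function $\psi(u')-\Phi(\sqrt\eta\,(u'-t))$ changes sign at most once, from positive to negative. Given $u_0$, choose $t$ so that its conditional mean vanishes at $u=u_0$. Gaussian likelihood ratios are monotone, so this conditional mean is nonpositive for $u>u_0$.

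This proves (2) for the deviation and for increasing pairs of demands, with $\eta$ replaced by $s^2\eta/(1+\eta(1-s^2))$. Reflection handles decreasing pairs. Equivalently, the deviation lowers $r$ to at most $sr$. By (5), it saves at least $2\tilde a\sigma r\,d(\tau)(1-s)+o(1-s)$.

*Other costs.* Center $g+\tilde a(D-\bar\theta)^2-p$ and $D$ at the midpoints of their ranges. Let $F$ and $G$ be their conditional means given the inputs $(u',\boldsymbol\theta_{-n})$. These functions do not depend on $s$, and they satisfy $|F|\le\Omega/2$ and $|G|\le\Delta/2$. Up to a constant, the remaining cost is

$$\Psi(s)=\mathbb E\big[F-2\tilde a\sigma\,G\;\mathbb E[u\mid u',\boldsymbol\theta_{-n}]\big].$$

Given $\boldsymbol\theta_{-n}$, the input $u'$ has law $\mathcal N(s\rho Y,\,1-s^2\rho^2)$. Its score $\Sigma$ with respect to $s$, at $s=1$, satisfies

$$\mathbb E\Sigma^2=\frac{\rho^2(1+\rho^2)}{(1-\rho^2)^2}\le2\epsilon^2,\qquad\text{where }\epsilon=\frac\rho{1-\rho^2}.$$

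Moreover,

$$\mathbb E[u\mid u',\boldsymbol\theta_{-n}]=\rho Y+\frac{s(1-\rho^2)}{1-s^2\rho^2}\,(u'-s\rho Y),$$

whose derivative in $s$ at $s=1$ is $u'+2\epsilon(\rho u'-Y)$. Differentiating under the Gaussian integral and applying the Cauchy–Schwarz inequality, we obtain

$$\begin{aligned}-\Psi'(1)&=-\mathbb E[F\Sigma]+2\tilde a\sigma\,\mathbb E\big[G\,(u+u\Sigma+2\epsilon(\rho u-Y))\big]\\ &\le\frac{\Omega\epsilon}{\sqrt2}+\tilde a\sigma\Delta\Big(\sqrt{\tfrac2\pi}+(2+\sqrt2)\epsilon\Big).\end{aligned}$$

Equilibrium requires $2\tilde a\sigma r\,d(\tau)\le-\Psi'(1)$, which implies the claim. ∎
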